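# The optimal learning exponent for a counterfactual mean under any bounded outcome model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the mean of a bounded potential outcome under unconfoundedness and strict overlap. The covariate law and the propensity score are otherwise unrestricted. The outcome regression lies in an arbitrary bounded class, and constants in rates may depend on the distribution. Let $r$ be the optimal polynomial exponent for learning this class from noisy data under every covariate law. We prove that the optimal exponent for the mean, capped at $1/2$, is exactly $\min\{1/2,\,r/(1-2r)\}$. Entropy balancing weights that use no outcomes attain every smaller exponent. For $r>1/4$ their weighted mean is asymptotically linear with the nonparametric efficient influence function. We also find the best exponent that can be guaranteed when the propensity score is learnable in the same sense. The results do not resolve subpolynomial factors, and the constructions are not computationally efficient.

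**Contents.** 1 Introduction · 2 Consistency · 3 Learning Rates and Convergence to a Gaussian Bridge · 4 Construction of the Regression Basis · 5 Double Robustness · 6 Two Entropy Bounds

## 1 Introduction

Each unit of a population has **covariates** $X$ in a standard Borel space $\mathcal X$, a **treatment indicator** $T\in\{0,1\}$ and a **potential outcome** $Y=Y(1)\in[-2,2]$. We observe $N$ independent copies of $(X,T,TY)$ and estimate $\theta=\mathbf E[Y]$.

We always assume **unconfoundedness**, $Y\perp T\mid X$, and **overlap**, $\pi(X):=\mathbf P[T=1\mid X]\ge\eta$. The constant $\eta>0$ is unknown and may depend on the law. The **outcome regression** is $m(X):=\mathbf E[Y\mid X]$.

Scheffel [Sch23] balances a data-dependent regression basis and studies the weighted mean through the distribution-free regression rates of [GKKW02]. Two rates enter as a product, which confines the normality argument there to one covariate. Section 3.2 of that work asks which learning rates hold if the outcome model is right, and whether they improve if both models are right. We answer both questions on the scale of exponents.

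### Learning Rates

An **outcome model** is any nonempty set $\mathcal F$ of measurable functions $\mathcal X\to[-1,1]$. The wider range of $Y$ leaves room for noise.

A **learner** turns $k$ independent pairs $(X,Y)$ into a function $\hat m_k:\mathcal X\to[-1,1]$, for each $k$. Learners and estimators are jointly measurable and may be randomized. A learner **learns $f$ with exponent $r$** if
$$\|\hat m_k-f\|_{L_2(\mathbf P_X)}=O_{\mathbf P}(k^{-r})$$
under every law of $(X,Y)$ with $|Y|\le2$ and regression function $f$. Discrete covariate laws are included. No uniformity in the law or in $f$ is required. Define
$$r(\mathcal F):=\sup\{r\in[0,\tfrac12]:\text{ one learner learns each }f\in\mathcal F\text{ with exponent }r\},$$
$$a(\mathcal F):=\sup\{a\in[0,\tfrac12]:\text{ one estimator has }\hat\theta_N-\theta=O_{\mathbf P}(N^{-a})\text{ whenever }m\in\mathcal F\}.$$

**Theorem 1.1.** *For every outcome model, with $1/0=\infty$,*
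$$a(\mathcal F)=\min\Big\{\frac12,\ \frac{r(\mathcal F)}{1-2r(\mathcal F)}\Big\}.$$

**Theorem 1.2.** *Fix a countable list of learners. There are entropy balancing weights $w_i\ge0$, depending only on $(X_i,T_i)_{i\le N}$, with the following property. Suppose some learner on the list learns $m$ with exponent $r\in(0,1/2]$. Then $\hat\theta_N=\frac1N\sum_iT_iw_iY_i$ has error $O_{\mathbf P}(N^{-a})$ for all $a<\min\{1/2,r/(1-2r)\}$. If $r>1/4$, then*
$$\hat\theta_N-\theta=\frac1N\sum_{i=1}^N\Big[\frac{T_i}{\pi(X_i)}\big(Y_i-m(X_i)\big)+m(X_i)-\theta\Big]+o_{\mathbf P}(N^{-1/2}).\tag{1.1}$$

The summand in (1.1) is the efficient influence function of the nonparametric model [Hah98]. Thus, with an unrestricted propensity score, root-$N$ estimation is possible if $r(\mathcal F)>1/4$ and impossible if $r(\mathcal F)<1/4$. We do not decide it at equality.

For a class $\mathcal G$ of propensity scores, define $a(\mathcal F,\mathcal G)$ like $a(\mathcal F)$, using only laws with $m\in\mathcal F$ and $\pi\in\mathcal G$. Put
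$$\Psi(r,s):=\frac{r+s-4rs}{1-2\max(r,s)}\ \text{ if }\max(r,s)<\tfrac14,\qquad\Psi(r,s):=\tfrac12\ \text{ otherwise}.$$

**Theorem 1.3.** *If $r(\mathcal F),r(\mathcal G)>0$, then $a(\mathcal F,\mathcal G)\ge\Psi(r(\mathcal F),r(\mathcal G))$. For all $r,s\in(0,1/4)$ there are classes on a countable space with $r(\mathcal F)=r$, $r(\mathcal G)=s$ and $a(\mathcal F,\mathcal G)=\Psi(r,s)$.*

For $s\le r<1/4$ the gain over the product exponent $r+s$ is $2r(r-s)/(1-2r)$.

### Regression Basis

We identify functions with their vectors of values at the sample and multiply vectors coordinatewise. Write $\langle u,v\rangle=\frac1N\sum_iu_iv_i$ and $\|v\|^2=\langle v,v\rangle$.

For a probability vector $q$, let $\|v\|_q^2=\sum_iq_iv_i^2$. The **packing number** $D(\varepsilon,W,q)$ is the largest size of a subset of $W$ whose pairwise distances exceed $\varepsilon$. We omit $q$ if it is uniform. A maximal such subset is an **$\varepsilon$-net**.

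Let $\Gamma_N=2^{-N}\mathbb Z\cap[-1,1]$, and let $[f]_N$ be the vector $(f(X_i))_{i\le N}$ rounded down to this grid.

**Definition 1.1.** A **sieve** consists of constants $n_j\ge16$, $A_j\ge1$, $p_j>0$ and sets $V_{j,N}\subseteq\Gamma_N^N$, for $j\ge1$ and $N\ge n_j$. The sets depend measurably on $X_1,\dots,X_N$ and satisfy
$$\log D(\varepsilon,V_{j,N},q)\le A_j\varepsilon^{-p_j}\qquad\text{for all }q\text{ and }1/N\le\varepsilon\le1.\tag{1.2}$$
The sieve **captures** a countable set $\mathcal H$ of functions **with exponent $p$** if the following holds under every covariate law. There are events $E_j\in\sigma(X_1,\dots,X_{n_j})$, for those $j$ with $p_j\le p$, whose union has probability one, and almost surely on $E_j$
$$[f]_N\in V_{j,N}\qquad\text{for all }f\in\mathcal H,\ N\ge n_j.$$

Usually $\mathcal H$ is a single function. Countably many sieves can be merged into one.

### The Algorithm

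Fix a sieve and a countable algebra that generates the $\sigma$-field of $\mathcal X$. For each set $C$ in the algebra, add the one-element class $\{\mathbf 1_C\}$ to the sieve, with exponent $1$. Let $\{\mathbf 1_{\mathcal X}\}$ come first. The **tolerances** are
$$\delta_{j,N}:=\begin{cases}N^{-1/2}/\log\log N&\text{if }p_j<2,\\ N^{-1/p_j}(\log N)^2&\text{if }p_j\ge2.\end{cases}$$

**Problem 1.1.**
$$\begin{aligned}\text{minimize}\quad&\textstyle\sum_{i:T_i=1}w_i\log w_i\\ \text{subject to}\quad&w_i\ge0,\qquad\langle Tw,1\rangle=1,\\ &|\langle Tw-1,v\rangle|\le\delta_{j,N}\quad\text{for all }v\in V_{j,N},\ j\le J_N,\\ &w_i\le2B_N.\end{aligned}$$

Here $B_N$ is the smallest value of $\max_iw_i$ allowed by the other constraints. The deterministic sequence $J_N\to\infty$ is chosen in Lemma 2.1. If the problem is infeasible, we use equal weights. Otherwise its solution is unique. It is measurable because only finitely many such problems can occur for each $N$.

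### Earlier Work

Robins and Ritov [RR97] showed that the mean cannot be estimated at any rate without restrictions on $m$ or $\pi$. Sharp root-$N$ conditions are known for Hölder models [RTLV09, LMNR17] and for approximately sparse models [BCNZ19]. Hirshberg and Wager [HW21] obtain efficiency by balancing a given Donsker class, with no smoothness of $\pi$. Sections 2 and 3 adapt their idea.

For black-box fits, double machine learning gives the product rate [CCD+18]. This rate is optimal if one knows only the errors of the fitted functions [BKW23, JS24]. Our hypothesis is different, because we may rerun the learner and its exponent holds under every covariate law.

The closest recent works are [GYCF26, Gu26]. They improve on the product rate by using a hypothesis class with controlled approximation and stochastic errors, and they prove worst-case lower bounds. The first case in Section 5 uses a related balancing step. Theorem 1.2 needs no hypothesis class, and the converse in Theorem 1.1 holds for each outcome model separately. To our knowledge neither was known.

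Rates with distribution-dependent constants are classified for binary prediction in [BHM+21]. The link between uniform entropy and regression rates is established in [YB99, RST17]. Section 4 adapts the locking sequences of [BB75], and uses moment matching as in lower bounds for discrete confounders [ZBHK24].

### Plan of Proof

Sections 2 and 3 show that a sieve yields good weights. Section 4 extracts a sieve from any successful learner or estimator, and turns a sieve back into a learner. This proves Theorems 1.1 and 1.2. Section 5 proves Theorem 1.3.

## 2 Consistency

Put $\xi:=T/\pi-1$. Given the covariates, the $\xi_i$ are independent, centered and bounded by $1/\eta$.

### Existence of Balancing Weights

**Lemma 2.1.** *There is a sequence $J_N\to\infty$, depending only on the constants of the sieve, such that the following holds under every law. With probability tending to one, some $w^\circ$ satisfies all constraints of Problem 1.1 except possibly the last, and $\max_i|w_i^\circ-1/\pi(X_i)|=o_{\mathbf P}(1)$.*

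*Proof.* Fix $J$ and condition on the covariates. Let $\tau=1/\log N$, let $U=\{\pm v/\delta_{j,N}:v\in V_{j,N},\,j\le J\}$, and let $K$ be the convex hull of $U$. By the minimax theorem,
$$\Delta:=\min_{\|d\|_\infty\le\tau}\max_{u\in K}\langle\xi-Td,u\rangle=\max_{u\in K}\big[\langle\xi,u\rangle-\tau\langle T,|u|\rangle\big].$$

We treat the convex hull by a projection, as in [BKP02]. For $p_j<2$ put $\varepsilon_j=(5A_j/\log N)^{1/p_j}$. For large $N$, an $\varepsilon_j$-net of $V_{j,N}$ has at most $N^{1/5}$ elements. Let $\Pi$ be the orthogonal projection onto the span of these nets. The expression in brackets is at most
$$\langle\xi,(I-\Pi)u\rangle+\big[\|\Pi\xi\|\,\|u\|-\tau\eta\langle1,|u|\rangle\big]+\tau\langle\pi-T,|u|\rangle.$$

**First Term.** The maximum is attained on $U$. If $p_j<2$, the set $(I-\Pi)V_{j,N}$ lies in the ball of radius $\varepsilon_j$ about zero, and its packing numbers are at most those of $V_{j,N}$. Lemma 6.1 with $\rho=1/N$ gives
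$$\mathbf E\max_{v\in V_{j,N}}|\langle\xi,(I-\Pi)v\rangle|\le C_j\eta^{-1}N^{-1/2}(\log N)^{1/2-1/p_j}.$$
If $p_j\ge2$, the choice $\rho=N^{-1/p_j}$ gives the bound $C_j\eta^{-1}N^{-1/p_j}\log N$. Both bounds are $o(\delta_{j,N})$.

**Second Term.** On $K$ we have $\|u\|^2\le\sqrt N\log\log N\cdot\langle1,|u|\rangle$. So this term is at most $\|\Pi\xi\|^2\sqrt N\log\log N/(4\tau\eta)$. Its expectation tends to zero because $\mathbf E\|\Pi\xi\|^2\le J\eta^{-2}N^{-4/5}$.

**Third Term.** Let $\sigma$ be a vector of independent random signs. Symmetrization, contraction and Lemma 6.1 bound the expected maximum by
$$2\tau\,\mathbf E\max_{u\in U}\langle\sigma,u\rangle\le C_J\tau\log\log N\to0.$$

**Conclusion.** We have $\mathbf E\Delta\le\eta^{-3}e_N(J)$, where $e_N(J)\to0$ depends only on the constants of the sieve. Let $J_N\to\infty$ so slowly that $e_N(J_N)\to0$ and $n_j\le N$ for $j\le J_N$.

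For an optimal $d$, the nonnegative weights $1/\pi-d$ have imbalance at most $\Delta\delta_{j,N}$ on $V_{j,N}$. In particular, their mean $\langle T,1/\pi-d\rangle$ is within $\Delta\delta_{1,N}$ of one. Dividing by it changes each imbalance by at most $\Delta\delta_{1,N}\le\Delta\delta_{j,N}$. This gives $w^\circ$ whenever $\Delta\le1/2$. □

### Consistency for the Inverse Propensity Score

**Theorem 2.1.** *The solution of Problem 1.1 satisfies $\|T(w-1/\pi)\|\to0$ in probability.*

*Proof.* Let $B$ be the essential supremum of $1/\pi(X)$. Lemma 2.1 gives $B_N\le B+o_{\mathbf P}(1)$.

The set $C=\{1/\pi>3B/4\}$ satisfies $\mathbf P[X\in C]>\frac34B\,\mathbf E[T\mathbf 1_C(X)]$. By approximation, so does some $C$ in the countable algebra. Its balance constraint gives $B_N\langle T,\mathbf 1_C\rangle\ge\langle1,\mathbf 1_C\rangle-o(1)$. Hence, with probability tending to one, $3B/2\le2B_N\le3B$ and $w^\circ$ is feasible.

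Let $\phi(w)=w\log w$, and let $g=\phi'(1/\pi)$, which is bounded. Since $\phi''\ge1/(3B)$ on $(0,3B]$, optimality of $w$ gives
$$\frac{\|T(w-1/\pi)\|^2}{6B}\le\langle T,\phi(w^\circ)-\phi(1/\pi)\rangle-\langle T(w-1/\pi),g\rangle.$$
The first term is $o_{\mathbf P}(1)$.

For the second, let $g'$ be a simple function over the countable algebra. The constraints and the law of large numbers give
$$\langle T(w-1/\pi),g'\rangle=\langle Tw-1,g'\rangle-\langle\xi,g'\rangle=o_{\mathbf P}(1).$$
Replacing $g'$ by $g$ costs at most $3B\langle1,|g-g'|\rangle$, and the expectation of this can be made arbitrarily small. □

## 3 Learning Rates and Convergence to a Gaussian Bridge

### The Weighted Mean

**Theorem 3.1.** *Let the sieve capture $m$ with exponent $p$. If $p<2$, then (1.1) holds. If $p\ge2$, then $\hat\theta_N-\theta=O_{\mathbf P}(N^{-1/p}(\log N)^2)$.*

*Proof.* We have $\hat\theta_N-\theta=R_1+R_2+R_3$, where
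$$R_1=\langle Tw-1,m\rangle,\qquad R_2=\langle T(w-1/\pi),Y-m\rangle,$$
and $R_3$ is the average in (1.1).

**Analysis of $R_1$.** On $E_j$ we have $|R_1|\le\delta_{j,N}+2^{1-N}$ as soon as $j\le J_N$ and the problem is feasible. Finitely many $E_j$ with $p_j\le p$ carry probability arbitrarily close to one.

**Analysis of $R_2$.** Given all covariates and treatments, $R_2$ is centered with variance at most $4\|T(w-1/\pi)\|^2/N$. Theorem 2.1 yields $R_2=o_{\mathbf P}(N^{-1/2})$.

**Analysis of $R_3$.** This is an average of bounded, centered, independent variables, so it is $O_{\mathbf P}(N^{-1/2})$. □

### Gaussian Bridge

In the next theorem $Y$ may be any real variable, such as a survival time. Let $F_t(x)=\mathbf P[Y\le t\mid X=x]$ be a regular conditional distribution function.

**Theorem 3.2.** *Let the sieve capture $\{F_t:t\in\mathbb Q\}$ with exponent $p<2$. Then*
$$t\mapsto\sqrt N\Big(\frac1N\sum_{i=1}^NT_iw_i\mathbf 1_{\{Y_i\le t\}}-\mathbf P[Y\le t]\Big)$$
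*converges weakly in $\ell^\infty(\mathbb R)$ to a tight centered Gaussian process. Its covariance is that of $T(\mathbf 1_{\{Y\le t\}}-F_t(X))/\pi(X)+F_t(X)$.*

*Proof.* Decompose as before for each $t$. The bound on $R_1$ holds for all rational $t$ at once, and hence for all $t$ by right continuity.

For $R_2$, condition on covariates and treatments, symmetrize, and sort the outcomes. Doob's inequality bounds the conditional expectation of $\sup_t\sqrt N|R_2|$ by $4\|T(w-1/\pi)\|$.

The families $\{\mathbf 1_{\{y\le t\}}\}$ and $\{F_t\}$ are bounded and pointwise ordered, so they are Donsker. Sums and multiplication by a bounded function preserve this [vdVW96, §2.10]. Thus $\sqrt NR_3$ has the stated limit. □

Proposition 4.1(i) gives a condition on a learner under which this theorem applies.

## 4 Construction of the Regression Basis

**Proposition 4.1.**

*(i) Every learner determines a sieve with the following property. If it learns $f$ with exponent $r\in(0,1/2]$, the sieve captures $f$ with every exponent $p>1/r-2$. The same holds for a countable set $\mathcal H$ if, for each covariate law, the $O_{\mathbf P}(k^{-r})$ bound is uniform over $f\in\mathcal H$ for outcomes in $\{-2,2\}$.*

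*(ii) Every estimator of $\theta$ determines a sieve with the following property. If its error is $O_{\mathbf P}(k^{-a})$ under each law with $m=f$, where $a\in(0,1/2]$, the sieve captures $f$ with every exponent $p>1/a$.*

**Plan of Proof.** Baire's theorem turns the pointwise guarantee into a uniform one near a finitely supported design. We collect all vectors for which this uniform guarantee holds. Testing inequalities show that there are few of them.

*Proof.* **Artificial Experiments.** Fix a sequence $x=(x_i)_{i\ge1}$ in $\mathcal X$. A **design** is a probability vector $\mu$ on $\mathbb N\times\{0,1\}$ with $\mu_{i0}\le\mu_{i1}$ for all $i$. Write $\mu_i=\mu_{i0}+\mu_{i1}$ and $\|v\|_\mu^2=\sum_i\mu_iv_i^2$. The designs form a closed convex subset of $\ell_1$.

Given $\mu$ and values $v_i\in[-1,1]$, draw $(I,T)\sim\mu$, put $X=x_I$, and draw $Y\in\{-2,2\}$ with mean $v_I$. Repeat this $k$ times.

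- A learner receives the pairs $(X,Y)$. Its loss is $\|(\hat m_k(x_i))_i-v\|_\mu$.
- An estimator receives the triples $(X,T,TY)$. Its loss is $|\hat\theta_k-\sum_i\mu_iv_i|$.

For $b\in(0,1/2)$ put
$$R_k(\mu,v):=\mathbf E\min\{1,k^b\cdot\text{loss}\}.$$
This is continuous in $\mu$. Coupling the outcomes gives
$$|R_k(\mu,v)-R_k(\mu,v')|\le2k\|v-v'\|_\infty.\tag{4.1}$$

For $v=f(x):=(f(x_i))_i$, the experiment has regression function $f$ and propensity score at least $1/2$. Let $\mathcal H$ be the given set or $\{f\}$. If $b$ is below the assumed exponent, then $\sup_{f\in\mathcal H}R_k(\mu,f(x))\to0$ for every $\mu$.

**Locks.** A **lock** consists of a rational $b\in(0,1/2)$, an integer $n\ge16$, and a rational design $\mu^0$ supported on the first $n$ indices. For a design $\nu$, write $\bar\nu=(1-1/n)\mu^0+\nu/n$. The lock is **valid** along $x$ if
$$R_k(\bar\nu,f(x))\le\tfrac1{100}\qquad\text{for all }k\ge n,\ f\in\mathcal H\text{ and designs }\nu.$$

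Let $b$ be rational and below the assumed exponent. The closed sets
$$\big\{\mu:R_k(\mu,f(x))\le\tfrac1{100}\text{ for all }k\ge n,\ f\in\mathcal H\big\},\qquad n\in\mathbb N,$$
cover the space of designs. By Baire's theorem, one of them contains a ball. We may center the ball at a finitely supported rational design. Taking $n$ large gives a valid lock with this $b$, along every sequence $x$.

Now take $x=(X_i)$. Validity of a fixed lock is an event, since it suffices to check finitely supported rational $\nu$. This event is invariant under permutations of $X_{n+1},X_{n+2},\dots$. Apply the Hewitt–Savage zero-one law for each value of $(X_1,\dots,X_n)$. It shows that the event agrees almost surely with an event in $\sigma(X_1,\dots,X_n)$.

For each lock and $N\ge n$, define the measurable random set
$$V_N:=\big\{v\in\Gamma_N^N:R_k(\bar\nu,v)\le\tfrac1{50}\text{ for }n\le k\le2^{N/2}\text{ and all designs }\nu\text{ on the first }N\text{ indices}\big\}.$$
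If the lock is valid, (4.1) gives $[f]_N\in V_N$ for all $f\in\mathcal H$.

There are countably many locks, so only (1.2) remains. We prove it with $p=1/b-2$ for a learner, and with every rational $p>1/b$ for an estimator. Constants may depend on the lock and on $p$.

The sample sizes $k$ used below are bounded by a power of $N$ times a constant. Hence $k\le2^{N/2}$ except for finitely many $N$. For those $N$, the size of $V_N$ is bounded and we enlarge the constant in (1.2).

**Entropy Bound for a Learner.** Given $q$, let $\nu_{i1}=q_i$ and $\nu_{i0}=0$. We measure distances in $\|\cdot\|_{\bar\nu}$, noting that $\|\cdot\|_q\le\sqrt n\,\|\cdot\|_{\bar\nu}$. The outcome probabilities lie in $[1/4,3/4]$. So the Kullback–Leibler divergence between the samples under $v$ and $v'$ is at most $k\|v-v'\|_{\bar\nu}^2$.

Let $1/(N\sqrt n)\le u<2$. Suppose $W\subseteq V_N$ has pairwise distances above $u$ and lies within $2u$ of a point of $V_N$. Take $k=\max\{n,\lceil(2/u)^{1/b}\rceil\}$. Under each $v\in W$, the loss is below $u/2$ with probability at least $49/50$, and then the learner identifies $v$. Fano's inequality gives
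$$\tfrac{49}{50}\log|W|\le4ku^2+\log2\le Cu^{-p}.$$
Covering $V_N$ by balls around a $2u$-net, we get
$$\log D(u,V_N,\bar\nu)\le\log D(2u,V_N,\bar\nu)+Cu^{-p}.$$
Summing over dyadic radii proves (1.2).

**Entropy Bound for an Estimator.** A **$\gamma$-cube of dimension $M$** in a set $W$ consists of $M$ coordinates and two values for each, at least $\gamma$ apart, such that all $2^M$ combinations occur in $W$.

Fix an integer $L\ge1$ and put
$$\gamma=\frac\varepsilon4,\quad c=\frac1{n(L+2)(2^{L+1}-1)},\quad k=\max\Big\{n,\Big\lceil\Big(\frac4{c\gamma}\Big)^{1/b}\Big\rceil\Big\},\quad M=\lceil40k^{1+1/L}\rceil.$$
Round the elements of $V_N$ down to the grid of mesh $1/(200k)$, which has $g=400k+1$ points. By (4.1), the rounded vectors satisfy $R_k(\bar\nu,v)\le3/100$. Split them into at most $g^n$ groups according to their first $n$ coordinates.

We claim that no group contains a $\gamma$-cube of dimension $M$. Suppose one does, with coordinates $i_1,\dots,i_M$ and values $c_l\pm\gamma_l$, where $2\gamma_l\ge\gamma$. All $i_l$ exceed $n$. Let $U_1,\dots,U_M$ be independent copies of $U$, where
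$$\mathbf P[U=u]=\binom{L+1}u\Big/(2^{L+1}-1),\qquad1\le u\le L+1.$$
The $(L+1)$-th finite difference of a polynomial of degree at most $L$ vanishes. Therefore
$$\mathbf E[(-1)^{U-1}U^t]=0\quad(1\le t\le L),\qquad\mathbf E[(-1)^{U-1}]=\frac1{2^{L+1}-1}.\tag{4.2}$$

We define two priors, indexed by $\pm$. Put $\sigma_l=\pm(-1)^{U_l-1}$, and choose $v$ in the group with $v_{i_l}=c_l+\sigma_l\gamma_l$. Use the design $\bar\nu$, where
$$\nu=\frac1M\sum_{l=1}^M\nu_l,\qquad\nu_l=\frac{e_{(i_l,0)}+U_l\,e_{(i_l,1)}+(L+1-U_l)\mu^0}{L+2}$$
and $e$ denotes a unit mass.

*The data laws are close.* Generate an observation by first drawing a label. Label $l$ has probability $1/(nM)$ and selects $\nu_l$. Otherwise we use $\mu^0$. Under $\nu_l$, the law of $(I,T,TY)$ is affine in $(U_l,U_l\sigma_l)$. The law of at most $L$ such observations is thus a polynomial of degree at most $L$ in this pair.

Monomials of even degree in $U_l\sigma_l$ have the same mean under both priors. The others have mean zero by (4.2). Given the labels, observations with different labels are independent. So the two mixture laws agree conditionally on the labels unless some label $l$ occurs more than $L$ times. Their total variation distance is at most $k^{L+1}/M^L\le1/10$.

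*The targets are apart.* The number $\theta_0=\sum_i\mu_i^0v_i$ is constant on the group, and
$$\theta=\theta_0+\frac1{nM}\sum_{l=1}^M\frac{U_l+1}{L+2}\,(c_l+\sigma_l\gamma_l-\theta_0).$$
By (4.2), its two prior means differ by at least $c\gamma\ge4k^{-b}$. Its variance is at most $4/M$. So it is within $k^{-b}$ of its prior mean with probability at least $9/10$.

Under either prior, the estimator is therefore at distance less than $2k^{-b}$ from that prior's mean with probability at least $0.87$. This forces total variation distance at least $0.74$, a contradiction. The claim follows.

Vectors at distance above $\varepsilon$ remain at distance above $2\gamma$ after rounding. Lemma 6.2 gives, for every $\kappa>0$,
$$\log D(\varepsilon,V_N,q)\le n\log g+C_\kappa M(Mg/\gamma)^\kappa.$$
Here $g\le C\varepsilon^{-1/b}$ and $M\le C\varepsilon^{-(1+1/L)/b}$. Taking $L$ large and $\kappa$ small proves (1.2) for any $p>1/b$. □

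### From a Sieve to a Learner

**Proposition 4.2.** *Every sieve determines a learner that learns $f$ with exponent $1/(2+p)$ whenever the sieve captures $f$ with exponent $p$.*

*Proof.* For $j$ with $j,n_j\le N$, let $W_j$ be an $\varepsilon_j$-net of $V_{j,N}$, where $\varepsilon_j=N^{-1/(2+p_j)}$. Define a prior $\lambda$ by spreading mass $2^{-j}$ uniformly over each nonempty $W_j$ and giving the rest to the zero vector. Let $\hat v_i$ be the average of $v_i$ with weights proportional to
$$\lambda(v)\exp\Big(-\frac1{18}\sum_{l<i}(Y_l-v_l)^2\Big).$$
The function $e^{-z^2/18}$ is concave on $[-3,3]$. Jensen's inequality and telescoping give the usual bound [CL06, §3.3]
$$\sum_i(Y_i-\hat v_i)^2\le\sum_i(Y_i-v_i)^2+18\log\frac1{\lambda(v)}\qquad\text{for all }v.$$
On $E_j$, take $v\in W_j$ closest to $f$ and condition on the covariates. Then
$$\mathbf E\big[\mathbf 1_{E_j}\|\hat v-f\|^2\big]\le(\varepsilon_j+2^{-N})^2+\frac{18(j+A_j\varepsilon_j^{-p_j})}N\le C_j\varepsilon_j^2.$$

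Let $\hat m_{N,i}(x)$ be $\hat v_i$ computed with $x$ in place of $X_i$. Let $\hat m_N$ be the average of these functions over $N/2<i\le N$. For $N\ge2n_j$, neither $\hat m_{N,i}$ nor $E_j$ depends on $(X_i,Y_i)$. Hence
$$\mathbf E\big[\mathbf 1_{E_j}\|\hat m_{N,i}-f\|_{L_2(\mathbf P_X)}^2\big]=\mathbf E\big[\mathbf 1_{E_j}(\hat v_i-f(X_i))^2\big].$$
By convexity, $\mathbf E[\mathbf 1_{E_j}\|\hat m_N-f\|_{L_2(\mathbf P_X)}^2]\le2C_j\varepsilon_j^2$. Finitely many $E_j$ carry probability arbitrarily close to one. □

### Proof of Theorems 1.1 and 1.2

For Theorem 1.2, merge the sieves that Proposition 4.1(i) assigns to the learners on the list, and apply Theorem 3.1.

For Theorem 1.1, let $p(\mathcal F)\in[0,\infty]$ be the infimum of all $p$ such that one sieve captures each single $f\in\mathcal F$ with exponent $p$. Propositions 4.1(i) and 4.2 give the first identity below. Proposition 4.1(ii) and Theorem 3.1 give the second:
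$$r(\mathcal F)=\frac1{2+p(\mathcal F)},\qquad a(\mathcal F)=\min\Big\{\frac12,\frac1{p(\mathcal F)}\Big\}.\tag{4.3}$$
Eliminating $p(\mathcal F)$ finishes the proof. □

### Continuous Outcome Models

**Corollary 4.1.** *Let $\mathcal F$ consist of continuous functions on a Polish space. Then $p(\mathcal F)$ is the infimum of all $p>0$ such that $\mathcal F$ is a countable union of classes $\mathcal F_l$ with $\sup_Q\log D(\varepsilon,\mathcal F_l,L_2(Q))=O(\varepsilon^{-p})$.*

*Proof.* Suppose such a union is given. Choose in each $\mathcal F_l$ a countable subset that is dense for pointwise convergence. This is possible for continuous functions on a second countable space. Let $V_{l,N}$ consist of the grid vectors at sup-distance less than $2^{1-N}$ from the sample values of a function in this subset. These sets form a sieve that captures each $f\in\mathcal F$ with exponent $p$.

Conversely, let a sieve capture each $f$ with exponent $p$. Take a covariate law with positive mass at every point of a countable dense set $S$, and no mass elsewhere. Every finite sequence in $S$ has positive probability. So for each $f$ there are an index $j$ with $p_j\le p$ and a prefix $z\in S^{n_j}$ such that $[f]_N\in V_{j,N}$ along every continuation of $z$.

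Group the functions by $(j,z)$. A finite subset of a group with distances above $\varepsilon$ in $L_2(Q)$ keeps this property under some law with finite support in $S$, by weak approximation. Include that support in a long continuation of $z$ and apply (1.2). □

For a Lipschitz ball on $[0,1]^d$, Baire's theorem and convexity show that the closure of some $\mathcal F_l$ contains a scaled translate of the whole ball. Hence $p(\mathcal F)=d$ and $a(\mathcal F)=\min\{1/2,1/d\}$.

**Reflection.** In general the sieve must depend on the covariates. Following [BHM+21], let $\mathcal X$ be the set of finite subsets of $[0,1]$, and let $f_y(x)=\mathbf 1_{\{y\in x\}}$. Every infinite subclass has infinite VC dimension, so no countable union as in Corollary 4.1 exists. Yet $p(\mathcal F)=0$. Either $f_y=0$ almost surely, or almost surely $y$ is the $l$-th smallest element of $X_i$ for some $(i,l)$. Each of these countably many cases gives a one-element class. ♠

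## 5 Double Robustness

*Proof of Theorem 1.3.* **Preparation.** The function $\Psi$ is continuous and nondecreasing. So it suffices to attain $N^{-\Psi(r,s)}$, up to logarithms, for $r,s\in(0,1/4)$ with $r<r(\mathcal F)$ and $s<r(\mathcal G)$. Write $\Psi=\Psi(r,s)$, $p=1/r-2$ and $p'=1/s-2$. Both $p$ and $p'$ exceed $2$. By (4.3), there are sieves capturing the members of $\mathcal F$ and $\mathcal G$ with exponents $p$ and $p'$.

We use $2N$ observations and reserve $N$ of them for pilot fits $\hat m$ and $\hat\pi$. The fit $\hat m$ uses the treated units among them. Put $\ell=\log N$, $\iota(v)=1/\max(v,1/\ell)$ and $\hat\omega=\iota(\hat\pi)$. The map $\iota$ is $\ell^2$-Lipschitz. Overlap and Markov's inequality give, on the main sample and with probability tending to one,
$$\|\hat m-m\|\le N^{-r},\qquad\|\hat\omega-1/\pi\|\le N^{-s}.$$

Given $\varepsilon$, let $W$ be the union of $\varepsilon$-nets of those classes in the sieve for $\mathcal F$ with $p_j\le p$ and $j,n_j,A_j\le\ell$. Lemma 6.1 gives, for bounded independent centered multipliers $\zeta_i$,
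$$\max_{v\in W}|\langle\zeta,v\rangle|=O_{\mathbf P}\big(\ell^{3/2}N^{-1/2}\varepsilon^{1-p/2}\big).\tag{5.1}$$
Define $W'$ likewise for $\mathcal G$. Then (5.1) holds for $\iota(W')$, with $p'$ and an extra factor $\ell^2$. With probability tending to one, $W$ and $W'$ contain vectors within $2\varepsilon$ of $m$ and $\pi$.

Put $\delta=\ell^4N^{-\Psi}$. In both cases below we choose the feasible vector of least norm, or zero if there is none.

**The Case $r\ge s$.** Take $\varepsilon=N^{-(1-2s)/p}$, so that $N^{-1/2}\varepsilon^{1-p/2}=\varepsilon N^{-s}=N^{-\Psi}$. Choose $w\in[0,\ell]^N$ with
$$\|w-\hat\omega\|\le N^{-s},\qquad|\langle Tw-1,v\rangle|\le\delta\quad(v\in W).$$
By (5.1), $1/\pi$ is feasible with probability tending to one. Let $v\in W$ be closest to $m$. It depends only on the covariates, so
$$|\langle Tw-1,m\rangle|\le\delta+|\langle\xi,m-v\rangle|+\|w-1/\pi\|\,\|m-v\|=O_{\mathbf P}(\delta).$$
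Also $\langle Tw,Y-m\rangle=O_{\mathbf P}(\ell N^{-1/2})$. Thus the weighted mean has error $O_{\mathbf P}(\delta)$.

**The Case $s>r$.** Take $\varepsilon=N^{-(1-2r)/p'}$, so that $\varepsilon N^{-r}=N^{-\Psi}$. Draw independent uniform $S_i\in\{0,2\}$ and put $S'=2-S$. Choose $h\in[-2,2]^N$ with
$$\|h\|\le N^{-r},\qquad|\langle S'h-ST(Y-\hat m),\omega\rangle|\le\delta\quad(\omega\in\iota(W')).$$
For $h^*=\pi(m-\hat m)$ the multipliers are centered. So $h^*$ is feasible with probability tending to one. Set
$$\hat\theta=\langle1,\hat m\rangle+\langle S'h,\,2\hat\omega-T\hat\omega^2\rangle.$$
We make three replacements.

1. The vector $h$ does not use the treatments of units with $S_i'=2$. So replacing $T$ by $\pi$ costs $O_{\mathbf P}(\ell^2N^{-1/2})$.
2. We have $2\hat\omega-\pi\hat\omega^2=1/\pi-\pi(\hat\omega-1/\pi)^2$. Dropping the square costs at most $4N^{-2s}\le4N^{-\Psi}$.
3. Approximating $1/\pi$ in $\iota(W')$ shows that replacing $h$ by $h^*$ costs at most $2\delta+8\ell^2\varepsilon N^{-r}$.

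What remains is $\langle1,\hat m\rangle+\langle S',m-\hat m\rangle=\theta+O_{\mathbf P}(N^{-1/2})$.

**Sharpness.** Fix $r,s\in(0,1/4)$, with $p,p'$ as above. Let $\mathcal X$ be the disjoint union of the blocks $\mathcal X_l=\{-1,1\}^{M_l}$, where $M_l=2^{2^l}$. Put $\alpha_l=2^{-1-l/p}$ and $\beta_l=2^{-1-l/p'}$.

On each block, a member of $\mathcal F$ equals $0$ or $\alpha_lx_t/(1+\beta_lx_t)$ for some coordinate $t$. A member of $\mathcal G$ equals $1/2$ or $(1+\beta_lx_t)/2$ for some $t$. Counting the choices on blocks of amplitude at least a constant times $\varepsilon$ gives sup-norm entropies $O(\varepsilon^{-p})$ and $O(\varepsilon^{-p'})$. By Corollary 4.1 and (4.3), $r(\mathcal F)\ge r$ and $r(\mathcal G)\ge s$.

Suppose an estimator has an exponent greater than some $b>\Psi$. Consider triples $(Q,m,\pi)$, with the $\ell_1$ topology for $Q$ and the product topology for $m$ and $\pi$. This space is completely metrizable, and $\mathbf E\min\{1,k^b|\hat\theta_k-\theta|\}$ is continuous on it. By Baire's theorem, there is a nonempty open set on which this risk is at most $1/100$ for all $k$ beyond a common threshold.

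There are a finitely supported $Q^0$ and a number $\lambda>0$ with the following property for all large $l$. The open set contains the triples with $Q=(1-\lambda)Q^0+\lambda\,\mathrm{Unif}(\mathcal X_l)$, where $(m,\pi)$ is fixed outside $\mathcal X_l$ and arbitrary on it.

On $\mathcal X_l$, compare the null choice $(0,1/2)$ with the $M_l$ choices in which $m$ and $\pi$ use the same coordinate $t$. The targets differ by $\lambda\alpha_l\beta_l/(1-\beta_l^2)$. The likelihood ratio of one observation is $1+\chi_t$, where $\chi_t$ vanishes outside the block and equals
$$x_t\big[(2T-1)\beta_l+\alpha_lTY/4\big]$$
on it. Under the null, the $\chi_t$ are centered, orthogonal and bounded by $2\max(\alpha_l,\beta_l)$.

Take $k=\lfloor2^l/(8\max(\alpha_l,\beta_l)^2)\rfloor$. The $\chi^2$ divergence of the uniform mixture from the null is at most $M_l^{-1}\exp(2^{l-1})\to0$. But $\alpha_l\beta_l\asymp k^{-\Psi}\gg k^{-b}$, so the estimator would distinguish them. This contradiction shows $a(\mathcal F,\mathcal G)\le\Psi(r,s)$.

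Finally, $\Psi$ is strictly increasing in each argument on $(0,1/4)^2$. The first part of the theorem therefore forces $r(\mathcal F)=r$, $r(\mathcal G)=s$ and equality. □

**Takeaways.** With a model for the outcome alone, its distribution-free regression exponent determines the exponent for the mean. With two models, $\Psi$ is the best general guarantee. It reaches $1/2$ as soon as one regression exponent reaches $1/4$.

## 6 Two Entropy Bounds

The first bound is Dudley's inequality [vdVW96, §2.2], stopped at scale $\rho$ by the Cauchy–Schwarz inequality.

**Lemma 6.1.** *Let $\zeta_1,\dots,\zeta_N$ be independent and centered, with $|\zeta_i|\le B$. Let $W\subset\mathbb R^N$ be finite, with $\|v\|\le R$ on $W$. Then, for $0\le\rho\le R$ and an absolute constant $C$,*
$$\mathbf E\max_{v\in W}|\langle\zeta,v\rangle|\le CB\Big(\rho+\frac1{\sqrt N}\int_\rho^R\sqrt{1+\log D(u,W)}\,du\Big).$$

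The second uses the counting argument of [ABCH97]. We give the proof because we need cubes with exactly two values per coordinate.

**Lemma 6.2.** *Let $\Gamma\subset[-1,1]$ have $g\ge2$ elements, and let $0<\gamma\le1$. If $W\subseteq\Gamma^N$ contains no $\gamma$-cube of dimension $M\ge1$, then for all $q$ and $\kappa>0$*
$$\log D(2\gamma,W,q)\le C_\kappa M(Mg/\gamma)^\kappa.$$

*Proof.* Take $e^z\ge2$ vectors at pairwise distances above $2\gamma$. Any two differ by more than $\gamma$ on coordinates of $q$-mass at least $3\gamma^2/4$. Draw $t=\lceil3z/\gamma^2\rceil$ coordinates from $q$. The probability that some pair differs by at most $\gamma$ on all of them is at most $e^{2z-9z/4}<1$. Restrict the vectors to a successful choice of coordinates, and put $K=3tg^2$.

For a nonempty subfamily $W'$, let $c(W')$ count its $\gamma$-cubes, including the empty one. We show by induction that
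$$c(W')\ge|W'|^{1/\log_2K}.$$
This is clear if $|W'|=1$. Otherwise form at least $|W'|/3$ disjoint pairs. At least $|W'|/K$ of them differ in the same coordinate $i$ with the same two values, more than $\gamma$ apart. Let $W_1$ and $W_2$ be the subfamilies that take these values at $i$.

Their cubes are cubes of $W'$ and do not use coordinate $i$. Each cube common to both extends, by coordinate $i$, to a further cube of $W'$. Thus
$$c(W')\ge c(W_1)+c(W_2)\ge2(|W'|/K)^{1/\log_2K}=|W'|^{1/\log_2K}.$$

There are at most $K^M$ cubes of dimension less than $M$. Hence, for every $\kappa'\in(0,1)$,
$$z\le M\log K\,\log_2K\le C_{\kappa'}M(zg/\gamma)^{\kappa'}.$$
Choose $\kappa'=\kappa/(1+\kappa)$ and solve for $z$. □
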